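# Fixed-Size Implicit Graphon Representations Are Universal in Cut Distance Exactly in the Sparse Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit graphon learning stores a graphon in a small sine network, and its guarantees depend on which graphons that network can express. We determine when a network of fixed size can approximate all of them. The output is mapped to $[0,1]$ by clipping or by a logistic function, the target is $\rho\omega$ for a density parameter $\rho$, and the error is the cut distance divided by $\rho$. We show that two hidden layers of 10 and 6 neurons, which fit inside the network used by Scalable Implicit Graphon Learning (SIGL), approximate every graphon with error $O(1/\sqrt{\log\log(1/\rho)})$ as $\rho\to0$. This rate is optimal among networks of bounded size with weights polynomial in $1/\rho$. In contrast, if $\rho$ stays bounded away from zero, an explicit Lipschitz graphon cannot be approximated by networks of bounded size, whatever their depth and weights. The second hidden layer and the output nonlinearity are also necessary. The results are asymptotic and concern expressive power, not training.

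## 1 INTRODUCTION

A graphon describes a population of graphs through one function on the unit square. A recent line of work represents this function by an implicit neural representation (INR), usually a network with sine activations called a SIREN (Sitzmann et al., 2020; Xia et al., 2023). Unlike a histogram, such a network has a size that is not tied to a resolution.

SIGL (Azizpour et al., 2025) sorts the observed graphs and fits their histograms with a SIREN that has two hidden layers of 20 neurons. For an $\mathcal L$-Lipschitz graphon, its authors bound the limiting squared error by $\varepsilon_{tr}+4\mathcal L^2\tau^2$, where $\tau$ is the sorting error and $\varepsilon_{tr}$ is the regression error of the INR. They relate $\varepsilon_{tr}$ to the set of functions that the INR can express, but they do not determine this set.

In this work, we ask whether the network has to grow for the error to vanish. Counting parameters does not decide the question, because two composed sines with large weights can store any finite table. A graphon also has two freedoms that an ordinary function lacks: its nodes can be relabeled, and its quasirandom oscillations average out in the generated graphs. The cut distance accounts for both. We find that, in this distance, the answer depends on the edge density.

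The paper makes four contributions.

1) We construct a SIREN with **two hidden layers and 16 neurons**, with clipped or logistic output, that approximates every graphon in normalized cut distance as the density $\rho$ tends to zero, however slowly.

2) We show that its worst-case error, of order $1/\sqrt{\log\log(1/\rho)}$, is optimal for bounded size and weights polynomial in $1/\rho$.

3) We prove that sparsity, the second layer and the output nonlinearity are each necessary for networks of bounded size. This holds for arbitrary real weights.

4) We deduce that, when the average degree diverges, an INR estimator of bounded size can be consistent in normalized cut distance for all graphons if and only if the density tends to zero.

**Related works.** Besides SIGL, neural graphon representations have been used for estimation by Xia et al. (2023) and for variational problems by Kim et al. (2026). We know of no earlier result on the cut-distance limits of a fixed sine architecture. The normalized cut distance is the standard metric for sparse graph limits (Bollobás and Riordan, 2009; Borgs et al., 2019).

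The closest results concern uniform approximation. Fixed-size universal networks exist for the pair of activations $\{\sin,\arcsin\}$ (Yarotsky, 2021) and for specially designed analytic activations (Li et al., 2026). For sine alone, Yarotsky (2023) proved that two layers fit arbitrary finite data, showed that certain subfamilies are not uniformly universal, and conjectured that no fixed architecture is. Our negative result points in the same direction, but in a much weaker metric. Our positive result shows that this metric admits a sparse regime in which the conclusion is reversed.

Two ideas in our construction are known. Storing a table in two composed sines appears in Yarotsky (2021, 2023) and Zhang et al. (2025). Sampling an oscillating function with narrow peaks underlies the universal integral formula of Boshernitzan (1986). We perform both operations within a single sine layer, and we use the other layer to turn weak approximation into cut-norm approximation. Tools borrowed for the lower bounds are credited where they are used.

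## 2 BACKGROUND

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are absolute in Theorems 1 and 2 and their proofs. They may change from line to line.

**Graphon.** A graphon is a symmetric measurable function $\omega:[0,1]^2\to[0,1]$. For $\rho\in(0,1]$, the graph $G(n,\rho\omega)$ has independent uniform latent variables $x_1,\dots,x_n$, and contains each edge $ij$ independently with probability $\rho\omega(x_i,x_j)$. The *degree distribution* of $\omega$ is the law of $\int\omega(x,y)\,dy$ for uniform $x$. A *kernel* is a bounded measurable function $U$ on the square of a standard probability space. We write $U^{\rm sym}(x,y)=\frac12(U(x,y)+U(y,x))$.

**Cut distance.** The cut norm $\|U\|_\square=\sup_{S,T}|\int_{S\times T}U|$ is at most the $L^1$ norm and at most the operator norm on $L^2$. The cut distance $\delta_\square(U,U')$ is the infimum of $\|U-U'\|_\square$ over couplings of the two underlying spaces. The same infimum with the $L^2$ norm is the Gromov–Wasserstein (GW) distance used to evaluate SIGL. Lower bounds for $\delta_\square$ therefore also hold for GW and $L^2$ errors.

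We use two standard facts (Lovász, 2012; Janson, 2013).

- **(F1)** $\delta_\square$ is a pseudometric. Symmetric kernels at distance zero have the same degree distribution, the same distribution of values and the same nonzero eigenvalues.
- **(F2)** For $k\ge2$, every graphon is within cut distance $C/\sqrt{\log k}$ of a graphon that is constant on each square of the uniform $k\times k$ grid.

**INR.** Let $\mathcal F_N$ be the set of sine networks on $[0,1]^2$ with at most $N$ neurons. Each neuron is the sine of an affine function of $x$, $y$ and the earlier neurons, and the output is another such affine function. Weights, including biases, are arbitrary real numbers. A *SIREN* is a network of this kind that is arranged in layers, without skip connections.

To obtain probabilities we apply a *link* $\sigma$, which is either the clipping $\min\{1,\max\{0,s\}\}$ or the logistic function $1/(1+e^{-s})$. Both are nondecreasing and 1-Lipschitz, and both satisfy
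$$|\sigma(s)-\mathbf 1_{s>0}|\le e^{-|s|}.\tag{1}$$
The network $f$ represents the graphon $\omega_f=(\sigma\circ f)^{\rm sym}$.

## 3 EXPRESSIVE POWER OF FIXED-SIZE IMPLICIT GRAPHON REPRESENTATIONS

Section 3.1 gives the construction, and Section 3.2 shows which of its features cannot be improved. Section 3.3 draws the consequence for estimation.

### 3.1 Representation of a sparse graphon

**Problem 1.** *Given densities $\rho_n\in(0,1]$, decide whether there is an $N$ such that every graphon $\omega$ admits networks $f_n\in\mathcal F_N$ with $\delta_\square(\omega_{f_n}/\rho_n,\omega)\to0$.*

For small $\rho$ we build the network in two steps.

**Step 1: Storing the graphon in the second layer.** We construct a sum $T$ of six sinusoids and a constant such that $\sigma(T)$ has one narrow peak in each cell of a fine grid. The peaks are displaced from the cell centers by tiny, unequal amounts. One very fast sinusoid converts each displacement into a prescribed mass. As a result, $\sigma(T)/\rho$ has nearly the same cell averages as $\omega$.

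**Step 2: Perturbing the inputs in the first layer.** Matching cell averages is not enough, because $\sigma(T)$ leaves almost all nodes isolated. We add to each coordinate a small sum of four fast sinusoids in $x+y$. This spreads the peaks so that the edge mass between *any* two measurable sets of nodes is nearly correct.

**Theorem 1 (Universality at vanishing density).** *There are absolute constants $C,\rho_0>0$ such that the following holds for either link and all $0<\rho\le\rho_0$. Let $\mathcal S_\rho$ be the set of SIRENs with two hidden layers, of widths 10 and 6, and with weights at most $\rho^{-C}$ in absolute value.*

*(i) For every $\mathcal L$-Lipschitz graphon $\omega$, some $f\in\mathcal S_\rho$ satisfies*
$$\|\omega_f/\rho-\omega\|_\square\le C(1+\mathcal L)\,(\log(1/\rho))^{-1/39}.$$

*(ii) For every graphon $\omega$, some $f\in\mathcal S_\rho$ satisfies*
$$\delta_\square(\omega_f/\rho,\omega)\le \frac{C}{\sqrt{\log\log(1/\rho)}}.$$

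Setting unused weights to zero places these networks inside the architecture of SIGL. The proof is in Appendix A.

### 3.2 Limits on further improvement

**Theorem 2 (Optimality of the rate).** *Let $N\ge1$, $R\ge2$ and $0<\rho\le1/2$. There is a graphon $\omega$ such that every $f\in\mathcal F_N$ with weights in $[-R,R]$ satisfies*
$$\delta_\square(\omega_f/\rho,\omega)\ge \frac{c}{\sqrt{\log\big(2N\log(R/\rho)\big)}}.$$

Thus, with weights polynomial in $1/\rho$, the rate in Theorem 1(ii) cannot be improved even with polylogarithmically many neurons. The proof, in Appendix B, is a counting argument and needs the bound on the weights. The next result does not.

**Theorem 3 (Necessity of the hypotheses).** *Fix $N$. Suppose that $f_n\in\mathcal F_N$ and $\rho_n\in(0,1]$ satisfy $\delta_\square(\omega_{f_n}/\rho_n,\omega)\to0$ for a graphon $\omega$.*

*(a) If $\rho_n\not\to0$, the degree distribution of $\omega$ has finitely many atoms.*

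*(b) The same conclusion holds for any $\rho_n$ if every $f_n$ has one hidden layer and $\inf\omega>0$.*

*(c) Suppose that no link is applied, meaning that each $f_n$ takes values in $[0,1]$ and $\omega_{f_n}=f_n^{\rm sym}$. Then, for any $\rho_n$, the graphon $\omega$ is at cut distance zero from a real-analytic symmetric kernel on $[0,1]\times(\mathbb R/2\pi\mathbb Z)^a$, for some $a\le N(N+1)$. In particular, its degree distribution has at most one atom, and it is not $|x-y|$, $1-|x-y|$ or a nonconstant block model.*

All three parts exclude the Lipschitz graphon
$$\omega_*(x,y)=g(x)g(y),\qquad g(x)=\tfrac12+\tfrac12\int_0^x\max\{0,\sin(1/s)\}\,ds.$$
Indeed, $\omega_*\ge1/4$, and $g$ has infinitely many plateaus at distinct heights. Since the theorem applies to every sequence of networks, it gives a positive error floor. For example, $\inf_{f\in\mathcal F_N}\delta_\square(\omega_f,\omega_*)>0$ for every $N$, and neither more data nor better sorting can remove this error. Part (c) also covers all four non-monotone benchmarks of Azizpour et al. (2025), numbered 10–13 there.

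The proof is in Appendix C. Table 1 summarizes the answer to Problem 1.

*Table 1: Can a sine network of bounded size approximate every graphon in normalized cut distance?*

| Density | Hidden layers | Link | Answer |
|---|---|---|---|
| $\rho_n\to0$ | two | clipping or logistic | Yes, with 16 neurons |
| $\rho_n\not\to0$ | any number | clipping or logistic | No |
| any | one | clipping or logistic | No |
| any | any number | none (values in $[0,1]$) | No |

### 3.3 Asymptotic consistency at fixed size

**Corollary 1.** *Let $n\rho_n\to\infty$ and observe $G_n=G(n,\rho_n\omega)$. The following are equivalent.*

1. *There are an $N$ and estimators $\hat f_n\in\mathcal F_N$ such that $\delta_\square(\omega_{\hat f_n}/\rho_n,\omega)\to0$ in probability for every graphon $\omega$.*
2. *$\rho_n\to0$.*

*When they hold, two hidden layers of widths 10 and 6 suffice.*

*Proof.* If $\rho_n\not\to0$, Theorem 3(a) rules out consistency at $\omega_*$.

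Suppose that $\rho_n\to0$, and identify $G_n$ with its step graphon. Since $n\rho_n\to\infty$, we have $\delta_\square(G_n/\rho_n,\omega)\to0$ almost surely (Borgs et al., 2019, Theorem 2.14). Let $\hat f_n$ minimize $\delta_\square(\omega_f,G_n)$, to within $1/n$, over SIRENs of widths 10 and 6. With $f_n$ from Theorem 1(ii),
$$\delta_\square(\omega_{\hat f_n},\rho_n\omega)\le\delta_\square(\omega_{f_n},\rho_n\omega)+2\delta_\square(G_n,\rho_n\omega)+1/n=o(\rho_n).\qquad\blacksquare$$

## 4 CONCLUSION

With a clipped or logistic output, the network already used by SIGL can approximate every graphon in normalized cut distance as the density vanishes. At constant density, no sine architecture of fixed size can.

The construction is not a practical method. It needs extremely small densities and large weights, and we do not claim that training finds it. It gives no guarantee in $L^2$ or GW distance, and sparse cut convergence does not by itself control motif counts. The error floor in Theorem 3 comes from compactness and is not explicit. The optimal rate for unrestricted weights and the best exponent in Theorem 1(i) remain open.

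# Supplementary Materials

## A Analysis of the Construction

### A.1 Background

**Lemma 1 (Storing a table).** *Let $m\ge2$ be an integer, $\phi=\arccos(1/(2m))$ and $y_1,\dots,y_K\in[0,1]$. There is an integer $0\le w<m^K$ such that $|\sin(4\pi w\cos J\phi)-y_J|\le\pi/m$ for $J=1,\dots,K$.*

*Proof.* The numbers $c_J=2m^J\cos J\phi$ satisfy $c_0=2$, $c_1=1$ and $c_{J+1}=c_J-m^2c_{J-1}$. For $J\ge1$ they are therefore integers congruent to 1 modulo $m$. The argument of the sine is $2\pi wc_J/m^J$.

Write $w=\sum_{l=1}^Kw_lm^{l-1}$ with digits $0\le w_l<m$. Modulo 1, the digits with $l>J$ contribute nothing to $wc_J/m^J$, and the digit $w_J$ contributes $w_J/m$. Choosing $w_1,w_2,\dots$ in order, we can bring each $wc_J/m^J$ within $1/(2m)$ of $\arcsin(y_J)/(2\pi)$ modulo 1. ∎

**Lemma 2 (Six sinusoids with prescribed cell averages).** *Let $m$ be a sufficiently large integer and $0<\rho\le e^{-m^3}$. Divide $[-2,3]^2$ into $m^2$ equal squares, indexed by $0\le i,j<m$, and let $y_{ij}\in[0,1]$. There is a function $T(z)=c_0+\sum_{l=1}^6c_l\sin(a_l\cdot z+b_l)$, with all parameters at most $\rho^{-2}$ in absolute value, such that the average of $\sigma(T)$ over each square $(i,j)$ is $\rho\,(y_{ij}+O(1/m))$.*

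*Proof.* Use affine coordinates $(p,q)$ in which square $(i,j)$ is the unit square centered at $(i,j)$. Index it by $J=1+i+mj$, and take $\phi$ and $w$ from Lemma 1 with $K=m^2$. Put
$$B=m^{3m^2},\qquad \epsilon=m^{-2m^2},\qquad \eta=2\pi w/B\le2\pi\epsilon.$$
For large $m$ we have $\rho^{1/4}\le\epsilon^2$. Define
$$S=\sin\pi p-\eta\cos\big(\pi p+\phi(1+p+mq)\big),$$
$$T=m\Big(\pi\sin(2\pi Bp)-\frac{S^2+\sin^2\pi q}{\rho}\Big).$$
By the product formulas, $S^2$ is a constant plus four sinusoids. Hence $T$ has the required form. Its parameters obey the stated bound once the phases are reduced modulo $2\pi$.

Fix a square, and write $p=i+p'$, $q=j+q'$ with $|p'|,|q'|\le1/2$. Set
$$u=(-1)^iS=\sin\pi p'-\eta\cos\big(J\phi+(\pi+\phi)p'+m\phi q'\big),\qquad v=\sin\pi q'.$$
Let $Z$ be the part of the square where $u^2+v^2\le\sqrt\rho$. Outside $Z$ we have $T\le m(\pi-\rho^{-1/2})$, so $\sigma(T)\le\rho^2$ by (1).

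On $Z$ we have $|u|,|v|\le\epsilon^2$. Hence $q'=O(\epsilon^2)$ and $p'=O(\epsilon)$. Substituting these bounds into the formula for $u$ gives $\pi p'=\eta\cos J\phi+O(\epsilon^2)$. Since $B$ is an integer and $B\epsilon^2=m^{-m^2}$,
$$\sin(2\pi Bp)=\sin\big(4\pi w\cos J\phi+O(B\epsilon^2)\big)=y_{ij}+O(1/m)\quad\text{on }Z.\tag{2}$$

On $|p'|,|q'|\le1/4$, the function $v$ increases strictly with $q'$, and for fixed $q'$ the function $u$ increases strictly with $p'$. Both ranges contain $[-1/2,1/2]$. So $(p',q')\mapsto(u,v)$ maps $Z$ bijectively onto the disc $u^2+v^2\le\sqrt\rho$. Its Jacobian on $Z$ is $\pi^2(1+O(\epsilon))$.

For a constant $y\in[-1,2]$, polar coordinates and (1) give
$$\frac1{\pi^2}\iint_{u^2+v^2\le\sqrt\rho}\sigma\Big(m\Big(\pi y-\frac{u^2+v^2}\rho\Big)\Big)du\,dv=\frac\rho\pi\int_0^{\rho^{-1/2}}\sigma(m(\pi y-s))\,ds=\rho\big(\max\{y,0\}+O(1/m)\big).$$
Apply this with $y=y_{ij}\pm C/m$. By (2) and the monotonicity of $\sigma$, these two values bound $\int_Z\sigma(T)$ from both sides, up to the factor $1+O(\epsilon)$. ∎

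For $0<h\le1/4$ and an even integer $\Lambda\ge4$, define $\Psi:[0,1]^2\to[-1,2]^2$ by
$$\Psi(x,y)=\Big(x+h\sum_{l=1}^4\sin\big(\Lambda^l(x+y)\big),\ \ y+h\sum_{l=5}^8\sin\big(\Lambda^l(x+y)\big)\Big).\tag{3}$$

**Lemma 3 (From weak smallness to cut-norm smallness).** *Let $\chi:\mathbb R^2\to\mathbb R$ be $L$-Lipschitz and supported in $[-2,3]^2$. Suppose that $\hat\chi(\nu)=\int\chi(z)e^{-i\nu\cdot z}dz$ satisfies $|\hat\chi(\nu)|\le\varepsilon(1+|\nu|)^{1/4}$ for all $\nu$. Then*
$$\|\chi\circ\Psi\|_\square\le C\varepsilon h^{-9/4}+CL\Lambda^{-1/8}.$$

*Proof.* Fix $\nu\in\mathbb R^2$. We have $e^{i\nu\cdot\Psi(x,y)}=e^{i\nu_1x}e^{i\nu_2y}\gamma(x+y)$, where $\gamma(s)=\Gamma(\Lambda s,\dots,\Lambda^8s)$ and
$$\Gamma(t)=\prod_{l\le4}e^{ih\nu_1\sin t_l}\prod_{l\ge5}e^{ih\nu_2\sin t_l}.$$
The Fourier coefficients of $t\mapsto e^{is\sin t}$ are the Bessel values $J_k(s)$. They satisfy $|J_k(s)|\le\min\{1,|s|^{-1/3}\}$ uniformly in $k$ (Landau, 2000). Every Fourier coefficient of $\Gamma$ is thus at most $\mu(h\nu_1)\mu(h\nu_2)$ in modulus, where $\mu(s)=\min\{1,|s|^{-4/3}\}$.

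The function $\Gamma$ is $C|\nu|$-Lipschitz. Its Fejér mean with frequencies $|k_l|<\Lambda/2$ therefore approximates it uniformly within $C|\nu|\Lambda^{-1/2}$. Distinct vectors $k$ in this range give distinct integers $\sum_lk_l\Lambda^l$. So every Fourier coefficient of the $2\pi$-periodic function $\gamma$ has modulus at most $\mu(h\nu_1)\mu(h\nu_2)+C|\nu|\Lambda^{-1/2}$.

The operator with kernel $\gamma(x+y)$ on $L^2[0,2\pi]$ has norm $2\pi$ times the largest of these moduli. Restriction to $[0,1]$ and multiplication by unimodular functions of $x$ or of $y$ do not increase this norm. Hence
$$\|e^{i\nu\cdot\Psi}\|_\square\le C\mu(h\nu_1)\mu(h\nu_2)+C|\nu|\Lambda^{-1/2}.\tag{4}$$

Convolve $\chi$ with a Gaussian of standard deviation $\tau$. This changes $\chi$ uniformly by at most $CL\tau$. Apply Fourier inversion to the convolution, and use (4) together with $|\hat\chi|\le\|\chi\|_1\le CL$. We obtain
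$$\|\chi\circ\Psi\|_\square\le CL\tau+C\varepsilon\int(1+|\nu|)^{1/4}\mu(h\nu_1)\mu(h\nu_2)\,d\nu+CL\tau^{-3}\Lambda^{-1/2}.$$
The integral is at most $Ch^{-9/4}$, because $4/3-1/4>1$. Take $\tau=\Lambda^{-1/8}$. ∎

### A.2 Theorem 1 proof

*Part (i).* Extend $\omega$ to $\mathbb R^2$ by nearest-point projection onto the unit square. This preserves its range and its Lipschitz constant. Let $m=\lfloor(\log(1/\rho))^{1/3}\rfloor$. Take $T$ from Lemma 2, with $y_{ij}$ equal to the average of $\omega$ over square $(i,j)$. Then $T$ is $C\rho^{-4}$-Lipschitz.

Let $\zeta$ be a 1-Lipschitz cutoff with values in $[0,1]$ that equals 1 on $[-1,2]^2$ and vanishes outside $[-2,3]^2$. Put
$$\Delta=\sigma(T)/\rho-\omega,\qquad\chi=\zeta\Delta.$$
On each square, $\Delta$ has average $O(1/m)$. Since $\sigma\ge0$, the function $|\Delta|$ has average $O(1)$. On the same square, $\zeta(z)e^{-i\nu\cdot z}$ varies by $O(\min\{1,(1+|\nu|)/m\})$. Summing over the squares gives
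$$|\hat\chi(\nu)|\le C/m+C\min\{1,(1+|\nu|)/m\}\le Cm^{-1/4}(1+|\nu|)^{1/4}.$$

The Lipschitz constant of $\chi$ is at most $C\rho^{-5}+\mathcal L$. Apply Lemma 3 with $h=m^{-1/13}$ and $\Lambda=2\lceil\rho^{-48}\rceil$. We have $\zeta\circ\Psi=1$ and $|\omega\circ\Psi-\omega|\le C\mathcal Lh$, so
$$\|\sigma(T\circ\Psi)/\rho-\omega\|_\square\le Cm^{-1/4}h^{-9/4}+C(1+\mathcal L)\rho+C\mathcal Lh\le C(1+\mathcal L)m^{-1/13}.$$

Finally, replace the two linear terms $x$ and $y$ in (3) by $\rho^{-3}\sin(\rho^3x)$ and $\rho^{-3}\sin(\rho^3y)$. This moves $\Psi$ by at most $\rho^6$, and so changes $\sigma(T\circ\Psi)/\rho$ by $O(\rho)$. The resulting function $f$ is a SIREN with $8+2$ neurons in its first layer and 6 in its second. Its weights are at most $\rho^{-C}$. Symmetrization does not increase the cut-norm error, because $\omega$ is symmetric.

*Part (ii).* Let $k=\lfloor(\log(1/\rho))^{1/117}\rfloor$ and take the step graphon from (F2). Extend it to the plane as above, and average it over centered squares of side $k^{-2}$. The result is a $Ck^2$-Lipschitz graphon that differs from the step graphon on a set of area $O(1/k)$. Part (i) approximates it with error $O(k^2\cdot k^{-3})$. The total error is $O(1/\sqrt{\log k})$. ∎

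## B Analysis of the Rate

### B.1 Background

The following packing is modeled on the lower-bound construction of Klopp and Verzelen (2019).

**Lemma 4 (Size of a cut-distance net).** *There is $c_0>0$ such that, for all large $d$, any family of symmetric kernels that approximates every graphon within cut distance $c_0/\sqrt d$ has at least $\exp(e^{d/9})$ members.*

*Proof.* By the Gilbert–Varshamov bound, there is a code $\mathcal C\subset\{\pm1\}^d$ with at least $e^{d/8}$ words at pairwise Euclidean distance at least $\sqrt d$. Let $m=\lfloor e^{d/8}/16\rfloor$.

For $v=(v^1,\dots,v^m)\in\mathcal C^m$, define a graphon $U_v$ as follows. Divide the left half of $[0,1]$ into $d$ equal blocks and the right half into $m$ equal blocks. Let $U_v$ equal 1 within the left half, 0 within the right half, and $\frac12+\frac14v^i_a$ between left block $a$ and right block $i$.

Suppose that a coupling gives $\|U_v-U_w\|_\square\le\eta:=3c_0/\sqrt d$. Left degrees are at least $5/8$ and right degrees are at most $3/8$. The coupling therefore puts mass at most $8\eta$ on pairs from opposite halves. Recoupling this mass gives a coupling that respects the halves and has cut-norm error $O(\eta)$. It induces a doubly stochastic $d\times d$ matrix $P$ on the left blocks, and a probability distribution $\pi$ with uniform marginals on pairs of right blocks.

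Test the difference against signs $\xi\in\{\pm1\}^d$ on the left blocks of $U_v$, and against the best sign for each pair $(i,j)$ of right blocks. This gives
$$\sum_{i,j}\pi_{ij}\,|\langle\xi,v^i-Pw^j\rangle|\le Cd\eta.$$
Average over $\xi$ and apply Khintchine's inequality. For small $c_0$ we get $\sum\pi_{ij}\|v^i-Pw^j\|_2\le\sqrt d/16$. So at least half of the $v^i$ lie within $\sqrt d/8$ of some $Pw^j$.

Round the entries of $P$ to multiples of $1/(8d)$. This moves each $Pw^j$ by at most $\sqrt d/8$, and there are at most $(8d+1)^{d^2}$ rounded matrices. A ball of radius $\sqrt d/4$ contains at most one codeword. Hence at least half of the $v^i$ lie in a set of at most $m$ codewords that is determined by $w$ and the rounded matrix.

For fixed $w$ and uniform $v$, this event has probability at most
$$(8d+1)^{d^2}\,2^m\,16^{-m/2}\le2^{-m/2}.$$
By the triangle inequality, one kernel is within $c_0/\sqrt d$ of $U_v$ for at most this fraction of the $v$. The family therefore has at least $2^{m/2}\ge\exp(e^{d/9})$ members. ∎

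### B.2 Theorem 2 proof

A network in $\mathcal F_N$ has at most $(N+3)^2$ weights. By induction over the neurons, changing each weight by at most $\eta$ within $[-R,R]$ changes the output by at most $(N+3)(2R)^N\eta$. The kernels $\omega_f/\rho$ therefore have a uniform $1/d$-net whose size has logarithm at most $CN^3\log(Rd/\rho)$.

Take $d=\lceil C'\log(2N\log(R/\rho))\rceil$ with $C'$ a large constant. Then this logarithm is less than $e^{d/9}$. By Lemma 4, some graphon is farther than $c_0/\sqrt d$ from the net. Its distance from every $\omega_f/\rho$ is at least $c_0/\sqrt d-1/d\ge c_0/(2\sqrt d)$. ∎

## C Analysis of Networks with Arbitrary Weights

We rewrite a sequence of networks as an analytic function of finitely many equidistributed phases, in the spirit of the factorization theorem of Green and Tao (2012). We then separate the phases that belong to single nodes from those that are quasirandom on pairs.

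### C.1 Definitions

All functions and scalars below are sequences indexed by $n$, and we usually omit the index. We pass to subsequences without renaming them. The notation $\kappa\ll\kappa'$ means $\kappa/\kappa'\to0$.

Let $Q=[0,1]^d$ with $d\in\{1,2\}$, and let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Points of $Q\times\mathbb T^r$ are written $(z,t)$, and $\|\cdot\|$ is the supremum norm there. A nonzero real-analytic function on this space is nonzero almost everywhere.

- **Tame and admissible.** A sequence $F$ of functions on $Q\times\mathbb T^r$ is *tame* if $F_n=\Phi(p_n,\cdot)$, where $p_n\to0$ in some $\mathbb C^q$, and $\Phi$ is holomorphic on $O\times\mathbb C^{d+r}$ for a neighborhood $O$ of 0 and $2\pi$-periodic in each $t_j$. Then $F$ converges with all derivatives to $\bar F=\Phi(0,\cdot)$. A sequence is *admissible* if it is a tame sequence multiplied by arbitrary scalars. Convergent scalars can be included among the parameters $p_n$. Hence, along subsequences, admissible sequences are closed under sums, products, derivatives and averaging over angles.

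- **Chain.** A *chain* is a list $\theta=(\theta_1,\dots,\theta_r)$ of real functions on $Q$ with $\theta_j(z)=\Theta_j(z,\theta_1(z),\dots,\theta_{j-1}(z))$, where each $\Theta_j$ is real and admissible. Write $F[\theta](z)=F(z,\theta(z))$. The arguments of the sines in a sequence $f_n\in\mathcal F_N$ form a chain of length $N$, after padding with zeros, and $f=F[\theta]$ with $F$ admissible. A chain is *equidistributed* if, for uniform $z$, the law of $(z,\theta(z)\bmod2\pi)$ converges weakly to the uniform law.

- **Total gradient.** Define recursively $\mathcal DF=\nabla_zF+\sum_j(\partial_{t_j}F)\,\mathcal D\Theta_j$. This operation preserves admissibility, and $\nabla(F[\theta])=(\mathcal DF)[\theta]$.

- **Carrying.** A chain $\theta$ *carries* a real function $u$ if $u\equiv k\cdot\theta+b[\theta]\pmod{2\pi}$ for a fixed integer vector $k$ and a real tame $b$. If $\theta$ carries every member of a chain $\theta'$, then by substitution every tame or admissible function of $\theta'$ is a function of $\theta$ of the same kind. In particular, carrying is transitive. For a fixed integer $m\ge1$, the list $\theta/m$ is a chain, with defining functions $\Theta_j(z,mt)/m$, and it carries $\theta$.

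- **Tower.** A *tower* is a chain divided into levels $I_1,\dots,I_s$, with speeds $1=\kappa_0\ll\kappa_1\ll\dots\ll\kappa_s$, that satisfies two conditions. First, for $j\in I_l$, the function $\Theta_j$ depends only on $z$ and the angles of lower levels. Second, the sequences $\mathcal D\Theta_j/\kappa_l$ for $j\in I_l$ are tame, and their limits $X_j$ are linearly independent over $\mathbb Q$ as $\mathbb R^d$-valued functions. The empty chain is a tower. If $\theta$ is a tower, so is $\theta/m$.

In a tower, if $l\ge1$ and $F$ is tame and depends only on $z$ and the levels up to $l$, then
$$\mathcal DF/\kappa_l\longrightarrow\sum_{j\in I_l}X_j\,\partial_{t_j}\bar F\quad\text{uniformly}.\tag{5}$$
For a nonzero $k\in\mathbb Z^{I_l}$, the function $k\cdot X=\sum_{j\in I_l}k_jX_j$ depends only on $z$ and the lower levels, and it is nonzero almost everywhere.

### C.2 Background

The first lemma is a version of the Bautin ideal argument; see Françoise and Yomdin (1997).

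**Lemma 5 (Normalization).** *If $F$ is admissible and no $F_n$ vanishes identically, then $F/\|F\|$ is tame along a subsequence. Hence every bounded admissible sequence is tame along a subsequence.*

*Proof.* We may assume that $F_n=\Phi(p_n,\cdot)$. Expand $\Phi=\sum_\nu a_\nu(p)e_\nu$ in the functions $e_\nu=z^\beta e^{ik\cdot t}$, where $\nu=(\beta,k)$. By Cauchy's estimates, on compact subsets of $O$ the coefficients $a_\nu$ decay faster than any exponential in $|\nu|$.

The ring of holomorphic germs at 0 is Noetherian. So finitely many coefficients $a_{\nu_1},\dots,a_{\nu_s}$ generate the ideal of all the $a_\nu$. We use division with bounds (Gunning and Rossi, 1965, Section II.D). It provides a compact neighborhood $\Delta\subset O$ of 0, a neighborhood $O'$ of 0 and a constant $A$ with the following property. Every function $a$ holomorphic on $O$ whose germ lies in the ideal equals $\sum_ih_ia_{\nu_i}$ on $O'$, with $h_i$ holomorphic and $\sup_{O'}|h_i|\le A\sup_\Delta|a|$.

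Apply this to every $a_\nu$ and sum the series. We obtain $\Phi=\sum_ia_{\nu_i}\Phi_i$, where each $\Phi_i$ is periodic and holomorphic on $O'\times\mathbb C^{d+r}$.

Let $\lambda_n=\max_i|a_{\nu_i}(p_n)|$, which is positive for large $n$. Along a subsequence, all ratios $a_{\nu_i}(p_n)/\lambda_n$ converge, so $F/\lambda$ is tame. One coefficient of its limit has modulus 1. The limit is therefore nonzero, and $\|F\|/\lambda$ tends to a positive number. ∎

**Lemma 6 (Equidistribution).** *Every tower is equidistributed.*

*Proof.* Let $\mu$ be a weak limit of the laws. Assume by induction that $z$ and the levels below $l$ are jointly uniform under $\mu$. Take a nonzero $k\in\mathbb Z^{I_l}$, and let $\psi=e_\nu e^{ik\cdot t}$, where $e_\nu$ involves only $z$ and the lower levels.

The integrals $\int_Q\nabla(\psi[\theta])\,dz$ are bounded, by the fundamental theorem of calculus. Divide them by $\kappa_l$ and use (5). This gives $\int(k\cdot X)\,e_\nu e^{ik\cdot t}\,d\mu=0$.

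The functions $e_\nu$ span a dense subspace, and $k\cdot X\ne0$ almost everywhere. So $e^{ik\cdot t}$ has conditional mean zero given $z$ and the lower levels. Hence level $l$ is uniform and independent of them. ∎

**Lemma 7 (Adding a phase).** *Let $\theta$ be a tower and $u=U[\theta]$, with $U$ real and admissible. Along a subsequence, there is an integer $m\ge1$ such that one of the following holds.*

*(A) The tower $\theta/m$ carries $u$.*

*(B) There is an admissible function $v$ of $\theta/m$ such that $\theta/m$ carries $u-v$, and $(\theta/m,v)$ can be ordered to form a tower.*

*In both cases the resulting tower carries $\theta$ and $u$.*

*Proof.* We descend through the levels, starting with $l=s$ and $V=U$. At each stage:

- $V$ is real and admissible, and depends only on $z$ and the levels up to $l$;
- $U-V$ is a real tame sequence plus a fixed rational combination of the $\Theta_j$;
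- if $l<s$, then $\|\mathcal DV\|\ll\kappa_{l+1}$.

When we stop, $m$ is a common denominator of the rational coefficients and $v=V[\theta]$. Along a subsequence, one of three cases occurs.

*Case 1: $\|\mathcal DV\|\gg\kappa_l$.* By Lemma 5, $\mathcal DV/\|\mathcal DV\|$ is tame, and its limit has norm 1. Insert $v$ as a new level directly above level $l$, with speed $\|\mathcal DV\|$. This gives (B).

*Case 2: $\|\mathcal DV\|=O(1)$ and $l=0$.* Then $V-V(0)$ is bounded, hence tame. The constants $V(0)$ converge modulo $2\pi$ along a subsequence. This gives (A).

*Case 3: $\|\mathcal DV\|=O(\kappa_l)$ and $l\ge1$.* Let $E$ denote averaging over the angles of level $l$. The coefficients $\mathcal D\Theta_j$ of the levels up to $l$ do not depend on these angles, so $\mathcal DEV=E\mathcal DV$. Therefore $Y=V-EV$ satisfies $\|\mathcal DY\|=O(\kappa_l)$.

Suppose that $\|Y\|\to\infty$ along a subsequence. By Lemma 5, $Y/\|Y\|$ is tame along a further subsequence, with a limit $\bar Y\ne0$ such that $E\bar Y=0$. By (5), $\sum_{j\in I_l}X_j\partial_{t_j}\bar Y=0$. Its Fourier coefficients in the angles of level $l$ thus satisfy $(k\cdot X)\bar Y_k=0$. This forces $\bar Y_k=0$ for all $k\ne0$, and hence $\bar Y=0$, a contradiction.

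So $Y$ is bounded and therefore tame, and we may replace $V$ by $EV$. Now $V$ does not depend on level $l$, and $\mathcal DV/\kappa_l$ is tame with some limit $X$.

If $X$ is outside the rational span of $\{X_j:j\in I_l\}$, add $v$ to level $l$. This gives (B). Otherwise $X=\sum_{j\in I_l}q_jX_j$ with rational $q_j$. Replace $V$ by $V-\sum_jq_j\Theta_j$. Then $\|\mathcal DV\|\ll\kappa_l$, and we continue at level $l-1$. ∎

For a tower $\alpha$ on $[0,1]$ with $a$ members, write
$$\alpha^{(2)}=(\alpha(x),\alpha(y)),\qquad\Omega=[0,1]\times\mathbb T^a,\qquad\xi(x)=(x,\alpha(x))\in\Omega.$$
The list $\alpha^{(2)}$ is a tower on $[0,1]^2$ with the same speeds, since its limiting fields are $(X_j,0)$ and $(0,X_j)$.

**Lemma 8 (Node phases and quasirandom phases).** *Let $f_n\in\mathcal F_N$. Along a subsequence,*
$$f(x,y)=F\big(\xi(x),\xi(y),u(x,y)\big),$$
*where $F$ is real and admissible, $\alpha$ is a tower with $a\le N(N+1)$ members, and $u=(u_1,\dots,u_r)$ satisfies:*

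*(i) $(\alpha^{(2)},u)$ is an equidistributed chain;*

*(ii) for every nonzero $k\in\mathbb Z^r$, the operator norm of the kernel $e^{ik\cdot u(x,y)}$ tends to zero.*

*Proof.* Call $(\alpha,u)$ a *presentation* if, along some subsequence, $\alpha$ is a tower, $(\alpha^{(2)},u)$ is a chain, $f$ is a real admissible function of this chain, and
$$a+r(r+1)\le N(N+1).$$
The network itself gives a presentation with $a=0$ and $r=N$. Among all subsequences, choose a presentation with $r$ minimal.

*Claim.* Suppose that, along a further subsequence, $\beta$ is a tower on $[0,1]$ that carries $\alpha$ and has at most $a+2r$ members. Then $(\beta^{(2)},u)$ is equidistributed.

The hypothesis passes to subsequences, so it suffices to prove the conclusion along some subsequence. Start with the tower $\beta^{(2)}$ and apply Lemma 7 to $u_1,\dots,u_r$ in order. Let $r'$ be the number of times that (B) occurs. The final tower consists of $(\beta/m)^{(2)}$, for some $m$, and $r'$ further phases. In their order of creation these form a chain, and $f$ is an admissible function of it. If $r'<r$, then
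$$a+2r+r'(r'+1)\le a+r(r+1).$$
We would then have a presentation that contradicts the minimality of $r$.

So (B) occurs at every step. At step $j$, let $(\theta/m,v)$ be the resulting tower, which is equidistributed by Lemma 6. Modulo $2\pi$, the functions $\beta^{(2)},u_1,\dots,u_{j-1}$ and $u_j-v$ are uniformly convergent continuous functions of $(z,\theta/m)$. Hence, in the limit, $u_j$ is uniform and independent of $(z,\beta^{(2)},u_1,\dots,u_{j-1})$. Induction on $j$ proves the claim. Taking $\beta=\alpha$ gives (i).

For (ii), suppose that $\gamma=e^{ik\cdot u}$ has operator norm at least $\delta>0$ along a subsequence. Then
$$\delta^4\le\operatorname{tr}\big((\gamma\gamma^*)^2\big)=\int\gamma(x,y)\,\overline{\gamma(x,y')}\,\overline{\gamma(x',y)}\,\gamma(x',y')\,dx\,dy\,dx'\,dy'.$$
So there are points $x'=x'_n$ and $y'=y'_n$ such that
$$\Big|\iint\gamma(x,y)\,\overline{\gamma(x,y')\gamma(x',y)}\,dx\,dy\Big|\ge\delta^4.\tag{6}$$

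Pass to a subsequence on which $\xi(x')$ and $\xi(y')$ converge in $\Omega$, and treat them as parameters. Each slice $u_j(\cdot,y')$ is then an admissible function of $\alpha$ and the preceding slices. The same holds for the slices $u_j(x',\cdot)$. Applying Lemma 7 to these $2r$ slices gives a tower $\beta$ with at most $a+2r$ members that carries all of them and $\alpha$.

The conjugated factor in (6) is now a tame function of $\beta^{(2)}$. By the claim, and since $k\ne0$, the integral in (6) tends to zero. This is a contradiction. ∎

**Lemma 9 (Cut limits).** *Let $\xi$ and $u$ satisfy (i) and (ii) of Lemma 8. Let $H_n$ and $H$ be uniformly bounded real Borel functions on $\Omega^2\times\mathbb T^r$. Suppose that, for almost every $w$, we have $H_n(w_n)\to H(w)$ whenever $w_n\to w$. Put*
$$U_n(x,y)=H_n(\xi(x),\xi(y),u(x,y)),$$
*and let $K$ be the average of $H$ over $\mathbb T^r$. Then $\delta_\square(U_n^{\rm sym},K^{\rm sym})\to0$.*

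*Proof.* Fix $\varepsilon>0$. Choose a finite sum $P(\zeta,\zeta',t)=\sum_jA_j(\zeta)B_j(\zeta')e^{ik_j\cdot t}$, with $A_j$ and $B_j$ continuous on $\Omega$, such that $\|H-P\|_1\le\varepsilon$. By (i) and the extended continuous mapping theorem,
$$\|U_n-P(\xi(x),\xi(y),u(x,y))\|_1\to\|H-P\|_1.$$
By (ii), the terms with $k_j\ne0$ tend to zero in cut norm. The remaining terms sum to $P_0(\xi(x),\xi(y))$, where $P_0$ is continuous and $\|P_0-K\|_1\le\varepsilon$.

By (i), we can couple $x$ with a uniform point $\zeta\in\Omega$ so that the distance from $\xi(x)$ to $\zeta$ tends to zero in probability. Under these couplings, $\limsup\|U_n-K\|_\square\le2\varepsilon$. Symmetrize and let $\varepsilon\to0$. ∎

**Lemma 10 (Atoms of the degree distribution).** *Identify $\Omega^2\times\mathbb T^r$ with a box, and let $H\ge0$ be bounded and globally subanalytic on it. Let $K$ be its average over $\mathbb T^r$. Then the degree distribution of $K^{\rm sym}$ has finitely many atoms.*

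*Proof.* Up to a constant factor, the degree function is a sum of two fiber volumes of the region under the graph of $H$. Fiber volumes of a bounded globally subanalytic set are polynomials in globally subanalytic functions and their logarithms (Comte et al., 2000). The degree function is therefore definable in $\mathbb R_{\rm an,exp}$, which is o-minimal (van den Dries and Miller, 1994).

A definable set has positive measure exactly when it has nonempty interior. So the values whose level sets have positive measure form a definable subset of $\mathbb R$. This subset is countable, and hence finite by o-minimality. ∎

### C.3 Theorem 3 proof

By Lemma 5, a real admissible $F$ can be written along a subsequence as $F_n=\lambda_nG_n$. Here $G$ is real and tame with limit $\bar G\not\equiv0$, and $0\le\lambda_n\to\lambda\in[0,\infty]$. If $F$ vanishes, take $G=1$ and $\lambda_n=0$. We use this notation in all three parts.

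*Part (a).* Pass to a subsequence with $\rho_n\to\rho>0$. Then $\omega_{f_n}\to\rho\omega$ in cut distance. Apply Lemma 8 to $f_n$, and put $H_n=\sigma(\lambda_nG_n)$ and
$$H=\sigma(\lambda\bar G)\ \text{ if }\lambda<\infty,\qquad H=\mathbf 1_{\bar G>0}\ \text{ if }\lambda=\infty.$$
The hypothesis of Lemma 9 holds at every point where $\bar G\ne0$, and so almost everywhere. Therefore $\delta_\square(\rho\omega,K^{\rm sym})=0$. Since $\bar G$ is analytic on a neighborhood of the box, $H$ is globally subanalytic for either link. Lemma 10 and (F1) finish this part.

*Part (b).* By (a), we may assume that $\rho_n\to0$. Write $\sigma(f_n)/\rho_n=\sigma_n(g_n)$ as follows.

- For clipping, $g_n=f_n/\rho_n$ and $\sigma_n(s)=\min\{s_+,1/\rho_n\}$. Put $\sigma_\infty(s)=s_+=\max\{s,0\}$.
- For the logistic link, $g_n=f_n-\log\rho_n$ and $\sigma_n(s)=e^s/(1+\rho_ne^s)$. Put $\sigma_\infty(s)=e^s$.

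In both cases $\sigma_n$ is nondecreasing, $0\le\sigma_n\le\sigma_\infty$, and $\sigma_n\to\sigma_\infty$ locally uniformly.

The sines in $g_n$ have arguments $a_jx+b_jy+c_j$. By Lemma 7, there is a tower $\alpha$ that carries all the functions $x\mapsto a_jx$ and $x\mapsto b_jx$. Hence $g_n=\lambda_nG_n(\xi(x),\xi(y))$, with no further phases, and $\alpha^{(2)}$ is equidistributed by Lemma 6. If $\lambda<\infty$, Lemmas 9 and 10 apply with $r=0$ and $H=\sigma_\infty(\lambda\bar G)$, and give the conclusion.

Suppose that $\lambda=\infty$. The integrals of $\sigma_n(g_n)$ converge to $\int\omega$ and so are bounded. This forces $\bar G\le0$, and hence $\bar G<0$ almost everywhere. There are then nonempty open sets $O,O'\subset\Omega$ such that $\bar G$ is bounded above by a negative constant on both $O\times O'$ and $O'\times O$.

Thus $\omega_{f_n}/\rho_n\to0$ uniformly on the rectangles $\xi^{-1}(O)\times\xi^{-1}(O')$. By equidistribution, their measures are eventually bounded away from zero. Since $\inf\omega>0$, this contradicts convergence in cut distance.

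*Part (c).* Apply Lemma 8 to $f_n/\rho_n\in\mathcal F_N$. By nonnegativity and equidistribution,
$$\int f_n/\rho_n=\lambda_n\Big(\int|\bar G|+o(1)\Big).$$
The left side converges, so $\lambda<\infty$. Lemma 9, with $H_n=\lambda_nG_n$ and $H=\lambda\bar G$, gives $\delta_\square(\omega,K^{\rm sym})=0$. The kernel $K^{\rm sym}$ extends to an entire function, and $a\le N(N+1)$.

The remaining assertions follow from (F1). The degree function of $K^{\rm sym}$ is analytic on the connected space $\Omega$, so it is either constant or has no atoms. Likewise, an analytic kernel that takes finitely many values almost everywhere is constant. This excludes nonconstant block models.

Finally, truncate the Taylor–Fourier series of $K^{\rm sym}$ in its first argument at degree $D$. This gives a kernel of rank $O(D^{a+1})$ with uniform error $O(e^{-D})$, where the constants depend on $K$. So the eigenvalues of $K^{\rm sym}$ decay faster than any power. On the other hand, for every odd $j$,
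$$\int_0^1|x-y|\cos(j\pi y)\,dy=-\frac{2}{(j\pi)^2}\cos(j\pi x),\qquad\int_0^1\cos(j\pi y)\,dy=0.$$
Both $|x-y|$ and $1-|x-y|$ therefore have eigenvalues of modulus $2/(j\pi)^2$ for all odd $j$, which excludes them. ∎
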